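# The Sharp Wasserstein Order of Modified Euler Methods for Elliptic SODEs under the Monotonicity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the explicit modified Euler methods (MEMs) of Liu, Wang, Wu and Zhang approximate the invariant measure of a superlinear SODE whose coefficients need not be smooth. We assume the usual coupled monotonicity and coercivity conditions and a bounded, uniformly elliptic diffusion. The drift is locally $\beta$-Hölder with a polynomially growing constant, where $\beta=0$ allows discontinuities. For every $\beta\in[0,1)$ we construct a globally contractive scalar equation, smooth except at one point, on which every MEM has a bias of at least $c\tau^{(3+\beta)/4}|\ln\tau|^{-2}$ for all small step-sizes $\tau$. Conversely, for all $\beta\in[0,1]$ and in every dimension, the $\mathcal W_1$ bias is $\mathcal O(\tau^{(3+\beta)/4})$. No function of smaller order can replace this bound over the whole class. Thus the sharp order is $3/4$ when the drift has no assumed regularity, and the known rate $\tau|\ln\tau|$ improves to $\tau$ when $\beta=1$.

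## 1. Introduction

We study the approximation of the invariant measure $\pi$ of the stochastic ordinary differential equation (SODE)
$$
\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW(t),\qquad t>0, \tag{1.1}
$$
where $b:\mathbb R^d\to\mathbb R^d$, $\sigma:\mathbb R^d\to\mathbb R^{d\times m}$, and $W$ is an $m$-dimensional Wiener process. If $b$ grows superlinearly, the moments of the Euler–Maruyama (EM) scheme can diverge [9]. Liu, Wang, Wu and Zhang [15] therefore introduced a family of explicit modified Euler methods,
$$
Y_{n+1}=\mathscr P(Y_n)+b_\tau(\mathscr P(Y_n))\,\tau+\sigma_\tau(\mathscr P(Y_n))\,\delta W_n, \tag{1.2}
$$
with $\delta W_n=W((n+1)\tau)-W(n\tau)$. The family contains tamed and projected schemes. They proved that
$$
\mathcal W_1(\mathcal L(Y_n),\pi)\le Ce^{-\lambda n\tau}+C\tau|\ln\tau|. \tag{1.3}
$$
The same logarithm appears in the earlier bound of Pagès and Panloup [22] for the EM scheme with multiplicative noise.

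The hypotheses on the equation in [15] are of two kinds. The structural ones are a coupled monotonicity condition on $(b,\sigma)$, coercivity, uniform ellipticity and contractivity at infinity. In addition, $b$ and $\sigma$ have three continuous derivatives. Neither the equation nor the schemes need these derivatives to be well defined and stable. We ask which order the structural hypotheses give by themselves, and how much regularity order one requires.

For rough coefficients, the classical weak order of the EM scheme is $\beta/2$ when $b$ and $\sigma$ are bounded and $\beta$-Hölder [20, 11]. The order $\beta/2$ also appears in the long-time estimates of [14]. Better weak orders are known when the noise is regular: almost $(1+\beta)/2$ for bounded Hölder drift [8], and $1/2$ for bounded measurable drift and additive noise [2]. Langevin algorithms with discontinuous gradients and additive noise are treated in [10, 17]. These results do not settle our question, because the coupled monotonicity condition allows $\sigma$ to be rough wherever $b$ decreases steeply.

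Let $\pi_\tau$ be the invariant measure of (1.2). Assume monotonicity, coercivity, a bounded uniformly elliptic diffusion, and a locally $\beta$-Hölder drift with polynomially growing constant. We show that the optimal estimate for small $\tau$ is
$$
\mathcal W_1(\pi_\tau,\pi)\le C\tau^{(3+\beta)/4},\qquad 0\le\beta\le1. \tag{1.4}
$$
Theorem 2.2 gives the upper bound in every dimension, without contractivity at infinity. Theorem 2.3 gives the matching lower bound for $\beta<1$. It uses one scalar equation and one smooth test function for all MEMs simultaneously. In particular, (1.3) fails if the $C^3$ hypothesis is replaced by Hölder continuity of any exponent below one, even for globally contractive equations. At $\beta=1$, (1.4) removes the logarithm. The exponent $3/4$ is known from two different problems with additive noise: strong approximation with discontinuous drift [21], and an upper bound for Moreau–Yosida sampling [26].

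The proofs have three ingredients.

Firstly, monotonicity puts $b$ in $BV_{\rm loc}$ [1], and the coupled condition then forces $\sigma\in H^1_{\rm loc}$. We turn this into a Fisher information bound for the numerical invariant density, uniform in $\tau$. This is a discrete counterpart of the estimates in [4].

Secondly, we represent the bias through the Poisson equation, as in [18], and symmetrize the resulting integrals. The numerical density then supplies one derivative, and the Hessian of the Poisson solution supplies $(1+\beta)/2$ derivatives.

Thirdly, the drift of our example is a staircase with steps of all dyadic widths. On one side of each step we raise the diffusion coefficient by as much as monotonicity allows, up to a constant. The exact solution spends less time there, while a scheme that does not resolve the step misses this effect. Perturbations at the scale $\sqrt\tau$ have been used before to bound a stationary bias from below; see, e.g., [5]. Here an explicit corrector shows that the leading contributions of all scales have the same sign.

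Section 2 states the assumptions and results. Section 3 contains the estimates for the schemes and for the Poisson equation. Section 4 proves the upper bound and then constructs the example.

## 2. Settings and main results

We write $|\cdot|$ for the Euclidean and Hilbert–Schmidt norms and $B_r(z)$ for open balls. We set $\langle x\rangle=(1+|x|^2)^{1/2}$, $\Delta_hf=f(\cdot+h)-f$, and
$$
a=\sigma\sigma^T,\qquad \mathcal Af=b\cdot Df+\tfrac12\,a:D^2f .
$$
The distance $\mathcal W_1(\mu,\nu)$ is the supremum of $\mu(\phi)-\nu(\phi)$ over 1-Lipschitz $\phi$. The positive constants $c,C,N$ may change from line to line. They may depend on the equation, the dimension and the constants in the assumptions, but not on $\tau$ or $n$. All coefficients are Borel, and $Y_0$ is independent of $W$.

The first assumption is Assumption 2.1 of [15].

**Assumption 2.1.** There are $L_1,L_2,L_3>0$, $p^\star\ge1$ and $\gamma>1$ such that, for all $x,y$,
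$$
(x-y)\cdot(b(x)-b(y))+\tfrac{2p^\star-1}{2}|\sigma(x)-\sigma(y)|^2\le L_1|x-y|^2, \tag{2.1}
$$
$$
x\cdot b(x)+\tfrac{p^\star(2p^\star-1)}2|\sigma(x)|^2\le L_2-L_3|x|^{\gamma+1}. \tag{2.2}
$$

The next one replaces the $C^3$ hypothesis of [15], which implies it with $\beta=1$.

**Assumption 2.2.** For some $\beta\in[0,1]$ and all $x\ne y$,
$$
|b(x)-b(y)|\le C(1+|x|+|y|)^{\gamma-\beta}|x-y|^\beta .
$$

For $\beta=0$ this says only that $|b(x)|\le C\langle x\rangle^\gamma$. From Assumption 2.3 of [15] we keep only the ellipticity.

**Assumption 2.3.** $\lambda_0^2I\le a\le\lambda_0^{-2}I$ for some $\lambda_0\in(0,1)$.

The maps $\mathscr P,b_\tau,\sigma_\tau$ in (1.2) all depend on $\tau$. Since $\sigma$ is bounded, the following conditions follow from Assumptions 2.4 and 2.5 of [15].

**Assumption 2.4.** There are $L_4,L_5>0$ such that, for all small $\tau$ and all $x$, the point $y=\mathscr P(x)$ satisfies
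$$
|y|\le|x|,\qquad |y-x|\le C\tau^2\langle x\rangle^N,\qquad|\sigma_\tau(y)|\le C,
$$
$$
|b_\tau(y)-b(y)|+|\sigma_\tau(y)-\sigma(y)|\le C\tau\langle x\rangle^N,
$$
$$
2y\cdot b_\tau(y)+\tau|b_\tau(y)|^2\le L_4-L_5|y|^2. \tag{2.3}
$$

**Example 2.1.** Under Assumptions 2.1–2.3, both schemes considered in [15] satisfy Assumption 2.4.

1. *Tamed Euler method* [16]. Here $\mathscr P(x)=x$, $b_\tau=b/\Lambda$ and $\sigma_\tau=\sigma/\Lambda$, with $\Lambda=(1+\tau|x|^{4(\gamma-1)})^{1/4}$. Condition (2.3) follows from (2.2), from $\tau|b|^2/\Lambda\le C\tau^{3/4}(1+|x|^{\gamma+1})$, and from $1\le\Lambda\le1+|x|^{\gamma-1}$.
2. *Projected Euler method* [3]. Here $\mathscr P$ projects onto the closed ball of radius $\tau^{-1/(2\gamma)}$, $b_\tau=b$ and $\sigma_\tau=\sigma$. One has $\tau|b(\mathscr P(x))|^2\le C$ and $|\mathscr P(x)-x|\le\tau^2|x|^{4\gamma+1}$.

Equation (1.1) has a unique solution and a unique invariant probability measure $\pi$; see Lemma 3.5. We first state the upper bound.

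**Theorem 2.2.** *Let Assumptions 2.1–2.4 hold. There are $\tau_0,\lambda,C>0$ such that, for $\tau\le\tau_0$, the MEM (1.2) has a unique invariant probability measure $\pi_\tau$, and*
$$
\mathcal W_1(\pi_\tau,\pi)\le C\tau^{(3+\beta)/4}.
$$
*If $\mathbb Ee^{|Y_0|}<\infty$, then for all $n\ge0$,*
$$
\mathcal W_1(\mathcal L(Y_n),\pi)\le C\,\mathbb E\big[e^{|Y_0|}\big]\,e^{-\lambda n\tau}+C\tau^{(3+\beta)/4}.
$$

Our main result is that no MEM improves on this rate.

**Theorem 2.3.** *Let $\beta\in[0,1)$, $p^\star\ge1$ and $\gamma>1$. Let $\omega$ be a positive function with $\omega(\tau)\to0$ as $\tau\to0$. There are continuous $b,\sigma:\mathbb R\to\mathbb R$ and $\phi\in C_c^\infty(\mathbb R)$ with the following properties.*

1. *The coefficients are $C^\infty$ on $\mathbb R\setminus\{0\}$ and satisfy Assumptions 2.1–2.3. Moreover, (2.1) holds with $-1/10$ in place of $L_1$.*
2. *For every MEM satisfying Assumption 2.4 there is $c>0$ such that, for all sufficiently small $\tau$,*
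$$
\pi_\tau(\phi)-\pi(\phi)\ge c\,\tau^{(3+\beta)/4}|\ln\tau|^{-2}. \tag{2.4}
$$
3. *For every such MEM,*
$$
\limsup_{\tau\to0}\frac{\pi_\tau(\phi)-\pi(\phi)}{\omega(\tau)\,\tau^{(3+\beta)/4}}=\infty. \tag{2.5}
$$

Since $\phi$ is Lipschitz, the same lower bounds hold for $\mathcal W_1(\pi_\tau,\pi)$. Letting $n\to\infty$ shows that they also hold for the uniform weak error $\sup_n|\mathbb E\phi(Y_n)-\mathbb E\phi(X_{n\tau})|$. The example satisfies every hypothesis that [15] places on the equation, except the $C^3$ hypothesis.

The case $\beta=1$ of Theorem 2.2 gives the following.

**Corollary 2.4.** *Under the hypotheses of [15, Theorem 2.3], for small $\tau$ and $\mathbb Ee^{|Y_0|}<\infty$, estimate (1.3) holds without the factor $|\ln\tau|$.*

**Remark 2.5.** At $\beta=1$, optimality is the classical first-order expansion [25]. Take $d=1$, $b(x)=-x^3$, $\sigma=1$ and the projected scheme. For $u\in C_c^\infty$ we have $\pi(\mathcal Au)=0$, while invariance of $\pi_\tau$ and Taylor's formula give
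$$
\pi_\tau(\mathcal Au)=-\tau\,\pi\big(\tfrac12b^2u''+\tfrac12bu'''+\tfrac18u''''\big)+o(\tau).
$$
The coefficient of $\tau$ is nonzero if $u$ is a sufficiently wide cutoff of $x^2$.

## 3. Estimates of MEMs and Poisson Equation

In this section Assumptions 2.1–2.4 hold and $\tau$ is small. From now on,
$$
\varepsilon=\sqrt\tau,\qquad\alpha=\tfrac{1+\beta}2\in[\tfrac12,1],\qquad\text{so that}\quad \varepsilon^{1+\alpha}=\tau^{(3+\beta)/4}.
$$

For $0<s\le1$ let $G_s(x)=s^{-d/2}e^{-c|x|^2/s}$, where $c$ may decrease finitely many times. Thus $G_s(x)$ absorbs powers of $|x|/\sqrt s$ and of $\langle x\rangle$. Since $\langle y\rangle\le2\langle x\rangle\langle x-y\rangle$, polynomial weights in $x$ and $y$ are interchangeable next to $G_s(x-y)$.

For a sufficiently large fixed $p$, put
$$
[f]_s^2=\iint\langle x\rangle^{-p}G_s(x-y)|f(x)-f(y)|^2\,\mathrm dx\,\mathrm dy .
$$
Suppose that $\|\Delta_hf\|_{L^2(B_1(z))}\le C\langle z\rangle^N|h|^\theta$ for all $z$ and $|h|\le1$. Splitting longer increments into steps of length at most one gives
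$$
[f]_s\le Cs^{\theta/2}\qquad\text{whenever } p>2N+d. \tag{3.1}
$$

### 3.1. Consequences of Monotonicity

**Lemma 3.1.** *For $z\in\mathbb R^d$ and $|h|\le1$,*
$$
\|\Delta_hb\|_{L^1(B_2(z))}+\|\Delta_ha\|_{L^2(B_2(z))}\le C\langle z\rangle^N|h|, \tag{3.2}
$$
$$
\|\Delta_hb\|_{L^2(B_2(z))}+\sup_{B_2(z)}|\Delta_ha|\le C\langle z\rangle^N|h|^\alpha. \tag{3.3}
$$
*If $T$ is a Borel map with $|T(x)-x|\le r\le1/(2\sqrt d)$ for all $x$, then*
$$
\|b\circ T-b\|_{L^1(B_2(z))}\le C\langle z\rangle^Nr. \tag{3.4}
$$

*Proof.* The map $M(x)=L_1x-b(x)$ is monotone. By [1, Proposition 5.1], it has bounded variation on every ball $B$, and $|DM|(B)\le C_d(\operatorname{diam}B+\operatorname{osc}_BM)^d$. This gives the bound for $b$ in (3.2). Combining it with Assumption 2.2 and $\|f\|_{L^2}^2\le\|f\|_{L^1}\|f\|_{L^\infty}$ gives the bound for $b$ in (3.3). By (2.1) and the boundedness of $\sigma$,
$$
|\Delta_ha|^2\le C|h|^2+C|h|\,|\Delta_hb|.
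$$
Both bounds for $a$ follow.

For (3.4), fix $x$ and put $y=T(x)$ and $w=M(y)-M(x)$. Choose a signed coordinate vector $e$ with $w\cdot e\ge|w|/\sqrt d$, and let $h=2\sqrt d\,re$. Monotonicity at the points $x+h$ and $y$ gives
$$
r|w|\le w\cdot(h+x-y)\le\Delta_hM(x)\cdot(h+x-y)\le(2\sqrt d+1)\,r\,|\Delta_hM(x)|.
$$
Sum over the $2d$ possible vectors $e$, integrate in $x$, and use (3.2). ∎

### 3.2. Moment Estimates and Ergodicity

Let $Q$ be the transition kernel of (1.2). It may degenerate far from the origin, so we compare it with an auxiliary kernel. Let $R=\tau^{-\kappa}$, with $\kappa>0$ small and fixed. For $|x|\le R$ set
$$
\tilde b(x)=b_\tau(\mathscr P(x))+\frac{\mathscr P(x)-x}{\tau},\qquad\tilde a(x)=(\sigma_\tau\sigma_\tau^T)(\mathscr P(x)).
$$
For $|x|>R$ set $\tilde b(x)=-Rx/|x|$ and $\tilde a(x)=a(x)$. For small $\kappa$ and $\tau$,
$$
|\tilde b|\le\min\{C\langle x\rangle^N,\varepsilon^{-1}\},\quad
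|\tilde a-a|\le\min\{C\tau\langle x\rangle^N,\varepsilon\},\quad
\|\tilde b-b\|_{L^1(B_1(z))}\le C\tau\langle z\rangle^N. \tag{3.5}
$$
Indeed, on $\{|x|\le R\}$ we have $|\mathscr P(x)-x|\le\tau$, and we apply Assumption 2.4, (3.3) and (3.4). For the last bound on $\{|x|>R\}$ we use $1\le\tau\langle x\rangle^{1/\kappa}$.

Let $g_A$ denote the centered normal density with covariance $A$, and put
$$
q_s(x,y)=g_{s\tilde a(x)}\big(y-x-s\tilde b(x)\big),\qquad0<s\le\tau .
$$
The kernel $\tilde Q(x,\mathrm dy)=q_\tau(x,y)\,\mathrm dy$ coincides with $Q(x,\mathrm dy)$ for $|x|\le R$.

Suppose that $A,A'$ have their spectra in a fixed compact subset of $(0,\infty)$ and that $|v|,|v'|\le\sqrt s$. Then $g_{sA}(x-v)\le CG_s(x)$. Differentiation along the segment from $(A,v)$ to $(A',v')$ gives, for $\theta\in\{\frac12,1\}$,
$$
|g_{sA}(x-v)^\theta-g_{sA'}(x-v')^\theta|\le C\big(|A-A'|+s^{-1/2}|v-v'|\big)G_s(x)^\theta. \tag{3.6}
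$$
In particular, by (3.5), $q_s(x,y)\le CG_s(x-y)$ and
$$
|q_s(x,y)^\theta-q_s(y,x)^\theta|\le C\big(|a(x)-a(y)|+\varepsilon\langle x\rangle^N\big)G_s(x-y)^\theta. \tag{3.7}
$$

**Lemma 3.2.** *Let $V(x)=e^{\langle x\rangle}$. For $K\in\{Q,\tilde Q\}$ and $i\in\{1,2\}$, we have $KV^i\le(1-c\tau)V^i+C\tau$.*

*Proof.* Let $\Psi$ be the mean of $K(x,\cdot)$. If $K=Q$ or $|x|\le R$, Assumption 2.4 gives $|\Psi|^2\le(1-L_5\tau)|x|^2+L_4\tau$. Otherwise $|\Psi|^2\le|x|^2-\tau R|x|$. In both cases, concavity of the square root gives
$$
\langle\Psi\rangle\le\langle x\rangle+\tau\big(C-c\min\{|x|,R\}\big).
$$
The covariance of $K(x,\cdot)$ is at most $C\tau I$, and $|D^2V^i|\le CV^i$. Itô's formula therefore gives
$$
KV^i(x)\le e^{C\tau}V^i(\Psi)\le V^i(x)\exp\big(\tau(C-c\min\{|x|,R\})\big).
$$
For small $\tau$, the exponent is at most $-\tau$ outside a fixed ball and at most $C\tau$ inside it. ∎

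Next we use one step of the discrete parametrix method; compare [13]. Define
$$
\bar q_n(x,z)=g_{n\tau\tilde a(z)}(z-x),\qquad
\Phi_n(x,z)=g_{(n-1)\tau\tilde a(z)+\tau\tilde a(x)}\big(z-x-\tau\tilde b(x)\big)-\bar q_n(x,z).
$$
Then $\Phi_1=q_\tau-\bar q_1$, and $\Phi_n=\tilde Q\bar q_{n-1}-\bar q_n$ for $n\ge2$, where $\tilde Q$ acts on $x$. By telescoping, for any probability measure $\mu$ the density of $\mu\tilde Q^n$ at $z$ equals
$$
\int\bar q_n(x,z)\,\mu(\mathrm dx)+\sum_{k=1}^n\int\Phi_k(x,z)\,(\mu\tilde Q^{n-k})(\mathrm dx). \tag{3.8}
$$
For $k\tau\le1$, estimates (3.6), (3.5) and (3.3) give
$$
\begin{aligned}
|\Phi_k(x,z)|&\le \frac Ck\big(|\tilde a(x)-\tilde a(z)|+\sqrt{k\tau}\,|\tilde b(x)|\big)G_{k\tau}(z-x)\\
&\le C\min\{\langle x\rangle,\langle z\rangle\}^N\,\frac{(k\tau)^{1/4}}k\,G_{k\tau}(z-x).
\end{aligned} \tag{3.9}
$$
Note that $\sum_{k\le n}k^{-1}(k\tau)^{1/4}\le4(n\tau)^{1/4}$. Also, with $t=n\tau$ and a constant $c_1$ depending only on $d$ and $\lambda_0$,
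$$
\bar q_n(x,z)\ge c_1t^{-d/2}\qquad\text{if }|x-z|\le3\sqrt t. \tag{3.10}
$$

For a signed measure $\mu$ write $\|\mu\|_V=|\mu|(V)$. This norm dominates $\mathcal W_1$.

**Lemma 3.3.** *The kernels $Q$ and $\tilde Q$ have unique invariant probability measures $\pi_\tau$ and $\tilde\pi$. They satisfy*
$$
\pi_\tau(V^2)+\tilde\pi(V^2)\le C,\qquad\|\pi_\tau-\tilde\pi\|_V\le C\tau .
$$
*For $K\in\{Q,\tilde Q\}$ and probability measures $\mu,\nu$ that integrate $V$,*
$$
\|(\mu-\nu)K^n\|_V\le Ce^{-\lambda n\tau}\|\mu-\nu\|_V. \tag{3.11}
$$

*Proof.* Lemma 3.2 gives $K^nV\le e^{-cn\tau}V+C_0$. Fix $r\ge1$ with $\{V\le8C_0\}\subset B_r(0)$. Let $|x|\le r$ and $t=n\tau\le1$.

By (3.8) and (3.9), $\tilde Q^n(x,\cdot)$ is within $Ct^{1/4}$ of $\bar q_n(x,z)\,\mathrm dz$ in total variation. The same holds for $Q^n(x,\cdot)$. Indeed, the two chains agree until they leave $\{|x|\le R\}$, which happens within $n$ steps with probability at most $C\tau^{-1}e^{-R}\le C\tau$.

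Fix a small $t_0$ and take $n=\lceil t_0/\tau\rceil$. By (3.10), there is $c_2\in(0,1)$, independent of small $\tau$, such that:

- $K^n(x,B_{\sqrt t}(y))\ge c_2$ whenever $|x|\le r$ and $|y-x|\le2\sqrt t$;
- the measures $K^n(x,\cdot)$ and $K^n(x',\cdot)$ have common mass at least $c_2$ whenever $|x|,|x'|\le\sqrt t$.

By the first property, with probability at least $c_2$, a block of $n$ steps takes $x$ to a point of norm at most $\max\{|x|-\sqrt t,\sqrt t\}$. Let $J=\lceil r/\sqrt{t_0}\rceil$. Two chains started in $B_r(0)$ can then be coupled so that they agree from step $(J+1)n$ onwards with probability at least $\eta=c_2^{2J+1}$.

We now follow the proof of Harris' theorem in [7]. Choose $n_*\ge(J+1)n$ with $n_*\tau\le C$ and $K^{n_*}V\le V/4+C_0$. Consider the metric
$$
\mathbf 1_{x\ne y}\Big(1+\frac{\eta}{4C_0}\big(V(x)+V(y)\big)\Big).
$$
If $V(x)+V(y)\le8C_0$, the coupling above contracts it in expectation, over $n_*$ steps, by the factor $1-\eta/2$. Otherwise any coupling contracts it by $(1+\eta)/(1+2\eta)$ when $x\neq y$. The associated Wasserstein distance is equivalent to $\|\cdot\|_V$. This proves (3.11) and the existence and uniqueness of the invariant measures. Their moment bounds follow from Lemma 3.2.

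Finally, $\tilde\pi-\pi_\tau=\sum_{n\ge0}(\tilde\pi\tilde Q-\tilde\pi Q)Q^n$, and
$$
\|\tilde\pi\tilde Q-\tilde\pi Q\|_V\le C\tilde\pi(V\mathbf 1_{|x|>R})\le Ce^{-R}.
$$
Hence (3.11) gives $\|\tilde\pi-\pi_\tau\|_V\le C\tau^{-1}e^{-R}\le C\tau$. ∎

### 3.3. Regularity of the Numerical Invariant Density

The measure $\tilde\pi$ has the positive density $\rho(z)=\int q_\tau(x,z)\,\tilde\pi(\mathrm dx)$.

**Lemma 3.4.** *For every $p\ge0$ and all $z,h\in\mathbb R^d$,*
$$
\rho(z)\le C_p\langle z\rangle^{-p},\qquad\|\Delta_h\sqrt\rho\|_{L^2(\mathbb R^d)}\le C(\varepsilon+|h|). \tag{3.12}
$$

*Proof.* (1) The moment bound for $\tilde\pi$ gives, for all $l\ge0$ and $t\le1$,
$$
(G_t*\rho)(z)\le C_l\,t^{-d/2}\langle z\rangle^{-l}. \tag{3.13}
$$
Since $\rho\le CG_\tau*\rho$, the number $M_p=\sup_z\langle z\rangle^p\rho(z)$ is finite. Apply (3.8) with $\mu=\tilde\pi$ and use (3.9). For $n\tau\le1$ this gives
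$$
\Big|\rho(z)-\int\bar q_n(x,z)\rho(x)\,\mathrm dx\Big|\le C'_pM_p\langle z\rangle^{N-p}(n\tau)^{1/4}. \tag{3.14}
$$
We may assume $C_p'\ge1$. Put $t(z)=(2C_p'\langle z\rangle^N)^{-4}$.

If $t(z)\ge\tau$, take $n=\lfloor t(z)/\tau\rfloor$, so that $n\tau\ge t(z)/2$. Then (3.14) and (3.13) with $l=p+2Nd$ give $\langle z\rangle^p\rho(z)\le C+M_p/2$. If $t(z)<\tau$, then $\rho\le CG_\tau*\rho$ and (3.13) give $\langle z\rangle^p\rho(z)\le C$. Therefore $M_p\le2C$.

(2) Write $q=q_\tau(x,y)$, $q^*=q_\tau(y,x)$ and
$$
\mathcal I=\iint q\,\big(\sqrt{\rho(x)}-\sqrt{\rho(y)}\big)^2\,\mathrm dx\,\mathrm dy<\infty .
$$
By part (1), $\rho\ln\rho$ is integrable. Invariance thus gives $\iint q\,\rho(x)\ln(\rho(x)/\rho(y))=0$. For $A,B>0$ one has $A\ln(A/B)\ge(\sqrt A-\sqrt B)^2+A-B$. It follows that
$$
\mathcal I\le\iint q\,(\rho(y)-\rho(x))=\frac12\iint(q-q^*)(\rho(y)-\rho(x)).
$$
Factor both differences as differences of squares and apply the Cauchy–Schwarz inequality:
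$$
\mathcal I\le2\,\mathcal I^{1/2}\Big(\iint\rho(x)\big(\sqrt q-\sqrt{q^*}\big)^2\Big)^{1/2}.
$$
By (3.7), part (1), (3.2) and (3.1), we obtain $\mathcal I\le C([a]_\tau^2+\tau)\le C\tau$.

Let $E(h)=\|\Delta_h\sqrt\rho\|_{L^2}$. Since $q\ge c\varepsilon^{-d}$ for $|x-y|\le2\varepsilon$, the mean of $E^2$ over $B_{2\varepsilon}(0)$ is at most $C\tau$. For $|h|\le\varepsilon$, average the inequality $E(h)\le E(h')+E(h-h')$ over $h'\in B_\varepsilon(0)$. This gives $E(h)\le C\varepsilon$. Subadditivity then gives the bound for all $h$. ∎

### 3.4. Regularity of Poisson Equation

**Lemma 3.5.** *Equation (1.1) has a unique solution and a unique invariant probability measure $\pi$. For every 1-Lipschitz $\phi$ there is $u\in W^{2,d+2}_{\rm loc}$ with $\mathcal Au=\phi-\pi(\phi)$ almost everywhere and*
$$
\|u\|_{W^{2,d+2}(B_1(z))}+|Du(z)|\le C\langle z\rangle^N, \tag{3.15}
$$
$$
\|\Delta_hD^2u\|_{L^2(B_1(z))}\le C\langle z\rangle^N|h|^\alpha,\qquad|h|\le1. \tag{3.16}
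$$
*The constants do not depend on $\phi$.*

*Proof.* The construction of $u$ is standard; compare [23]. The matrix $a$ is continuous and uniformly elliptic, $b$ is locally bounded, and $\mathcal A\langle x\rangle^2\le C-c\langle x\rangle^2$. Hence the martingale problem is well posed and non-explosive, and its semigroup $P_t$ is strong Feller and irreducible [24]. Pathwise uniqueness follows from (2.1). Compact sets are petite, so [19, Theorem 6.1] gives a unique $\pi$ and
$$
|P_t\phi(x)-\pi(\phi)|\le Ce^{-ct}\langle x\rangle^2 .
$$

Put $\bar\phi=\phi-\pi(\phi)$ and $u=-\int_0^\infty P_t\bar\phi\,\mathrm dt$. Then $u$ is continuous, $|u|\le C\langle x\rangle^2$, and $u(X_t)-\int_0^t\bar\phi(X_s)\,\mathrm ds$ is a martingale. On any ball $B$, the problem $\mathcal Av=\bar\phi$ with $v=u$ on $\partial B$ has a solution in $W^{2,d+2}_{\rm loc}(B)\cap C(\bar B)$ [6, Corollary 9.18]. The Itô–Krylov formula [12, Section 2.10] and optional stopping give $v=u$.

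Inside $B_2(z)$, rescale balls of radius $c\langle z\rangle^{-N}$ to unit size. For large $N$, the rescaled drift and, by (3.3), the $C^{1/2}$ norm of the rescaled diffusion matrix are bounded independently of $z$. The interior estimate [6, Theorem 9.11] and a covering argument then give, for $l\in\{2,d+2\}$ and $v\in W^{2,l}_{\rm loc}$,
$$
\|v\|_{W^{2,l}(B_1(z))}\le C\langle z\rangle^N\big(\|v\|_{L^l(B_2(z))}+\|\mathcal Av\|_{L^l(B_2(z))}\big). \tag{3.17}
$$
With $v=u$ and the Sobolev embedding, this proves (3.15). Next,
$$
\mathcal A(\Delta_hu)=\Delta_h\phi-\Delta_hb\cdot Du(\cdot+h)-\tfrac12\Delta_ha:D^2u(\cdot+h).
$$
By (3.3) and (3.15), both the right-hand side and $\Delta_hu$ have $L^2(B_2(z))$ norm at most $C\langle z\rangle^N|h|^\alpha$. Now (3.17) with $l=2$ gives (3.16). ∎

## 4. Weak Convergence Analysis and Proofs of Theorems 2.2 and 2.3

### 4.1. The Upper Bound

For $0<s\le\tau$ and vector- or matrix-valued functions $H,f$, define
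$$
\mathcal B_s(H,f)=\iint\rho(x)q_s(x,y)\,H(x)\cdot(f(x)-f(y))\,\mathrm dx\,\mathrm dy .
$$

**Lemma 4.1.** *If $|H(z)|+\|f\|_{L^2(B_1(z))}\le C\langle z\rangle^N$, then $|\mathcal B_s(H,f)|\le C([H]_s+\varepsilon)[f]_s$.*

*Proof.* Exchanging $x$ and $y$ gives
$$
\mathcal B_s(H,f)=\frac12\iint\big[\rho(x)q_s(x,y)H(x)-\rho(y)q_s(y,x)H(y)\big]\cdot(f(x)-f(y))\,\mathrm dx\,\mathrm dy .
$$
In the bracket, change the three factors one at a time. By (3.7) and the rapid decay of $\sqrt\rho$, its modulus is at most
$$
C\langle x\rangle^{-p}G_s(x-y)\Big(|H(x)-H(y)|+\big|\sqrt{\rho(x)}-\sqrt{\rho(y)}\big|+|a(x)-a(y)|+\varepsilon\Big).
$$
We have $[\sqrt\rho]_s\le C\varepsilon$ by (3.12), and $[a]_s\le C\varepsilon$ by (3.2). The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 2.2.** Let $\phi$ be 1-Lipschitz and let $u$ be as in Lemma 3.5. Differentiating $q_s$ in $s$ and integrating by parts gives
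$$
\tilde Qu(x)-u(x)=\int_0^\tau\!\!\int q_s(x,y)\Big(\tilde b(x)\cdot Du(y)+\tfrac12\tilde a(x):D^2u(y)\Big)\mathrm dy\,\mathrm ds .
$$
The integral converges by (3.15). Since $\tilde\pi(\tilde Qu-u)=0$,
$$
\tilde\pi(\phi)-\pi(\phi)=\int\rho\,\mathcal Au\,\mathrm dx=\frac1\tau\int_0^\tau\Big(\mathcal B_s(b,Du)+\tfrac12\mathcal B_s(a,D^2u)+J_s\Big)\mathrm ds,
$$
where
$$
J_s=\iint\rho(x)q_s(x,y)\Big((b-\tilde b)(x)\cdot Du(y)+\tfrac12(a-\tilde a)(x):D^2u(y)\Big)\mathrm dx\,\mathrm dy .
$$
By (3.5), (3.12) and (3.15), $|J_s|\le C\tau$. By (3.1) and Lemmas 3.1 and 3.5,
$$
[a]_s+[Du]_s\le C\varepsilon,\qquad[b]_s+[D^2u]_s\le C\varepsilon^\alpha .
$$
Lemma 4.1 bounds both $\mathcal B_s$ terms by $C\varepsilon^{1+\alpha}$. Therefore
$$
\mathcal W_1(\tilde\pi,\pi)\le C\tau^{(3+\beta)/4}. \tag{4.1}
$$
Both assertions now follow from Lemma 3.3. ∎

### 4.2. Construction of the Example

Let $d=m=1$ and $\beta<1$, so that $\beta<\alpha<1$. For $A\in[\frac12,3]$ define $\Gamma^A$ by its Fourier transform,
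$$
\widehat{\Gamma^A}(\xi)=\frac{\zeta e^{-A\zeta}}{1-e^{-\zeta}},\qquad\zeta=\frac{\xi^2}2 .
$$
These functions are even, have integral one, and form a bounded set in the Schwartz space. Put $\Gamma^A_r=r^{-1}\Gamma^A(\cdot/r)$. For $A\in[1,2]$ we have $e^{-2\zeta}\le\widehat{\Gamma^A}\le(1+\zeta/2)^{-1}$, and hence
$$
\frac{\xi^2}{4+\xi^2}\le1-\widehat{\Gamma^A}(\xi)\le\min\{1,\xi^2\}. \tag{4.2}
$$

Fix an even, smooth probability density $\vartheta$ supported in $[-\frac12,\frac12]$. Let $S$ be the odd function with $S'=\vartheta*\vartheta$. It is a smooth step of height one, constant on each side of $[-1,1]$. The next lemma prevents cancellation between scales.

**Lemma 4.2.** *There are $y_0\in(0,1)$ and $c>0$ such that, for $y\in[0,y_0]$, $r>0$ and $A\in[1,2]$,*
$$
S'(y)\ge c,\qquad S(y)-(\Gamma_r^A*S)(y)\ge c\,y\min\{1,r^2\}.
$$

*Proof.* The first bound holds near zero because $S'(0)>0$. The function $S-\Gamma^A_r*S$ is odd, and its derivative is a fixed positive multiple of
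$$
\int\big(1-\widehat{\Gamma^A}(r\xi)\big)\,\hat\vartheta(\xi)^2\cos(y\xi)\,\mathrm d\xi .
$$
By (4.2), the first factor lies between $\frac15\min\{1,r^2\}\min\{1,\xi^2\}$ and $\min\{1,r^2\}(1+\xi^2)$. Since $\cos(y\xi)\ge1-y^2\xi^2/2$, the integral is at least $(c-Cy^2)\min\{1,r^2\}$. Choose $y_0$ small and integrate from $0$. ∎

Fix a nonzero $\psi\in C_c^\infty((0,y_0))$ with $0\le\psi\le1$ and $|\psi'|^2\le S'/(4p^\star)$. Let $w_k\in[0,1]$ satisfy $\sum_kw_k^2<\infty$. These weights are chosen at the end.

**The staircase.** For each level $k\ge k_0$ take $\lceil2^{k\beta}\rceil$ indices $j$, and for these set $\ell_j=2^{-k}$ and $\delta_j=w_k$. Attach to $j$ an interval $I_j$ of length $4\ell_j^\alpha+\delta_j^2\ell_j^\beta$. Choose $k_0$ so large that
$$
\sum_j|I_j|\le\sum_{k\ge k_0}\big(8\cdot2^{-k(\alpha-\beta)}+2w_k^2\big)\le\tfrac18 .
$$
Place the intervals side by side in $(0,\frac18]$, from right to left by increasing level, so that they accumulate only at $0$. Let $x_j$ be the center of $I_j$, and define
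$$
F_j(x)=\delta_j^2\ell_j^\beta\,S\Big(\frac{x-x_j}{\ell_j}\Big),\qquad F=\sum_jF_j,\qquad
a(x)=1+\sum_j\delta_j\ell_j^\alpha\,\psi\Big(\frac{x-x_j}{\ell_j}\Big).
$$
Then $|F|\le\frac18$ and $1\le a\le2$. Both functions are smooth away from $0$. Since $2\alpha-2=\beta-1$,
$$
|a'|^2\le F'/(4p^\star). \tag{4.3}
$$
The differentiated series converge in $L^1$, so $F$ and $a$ are absolutely continuous.

Each $F_j$ is $\beta$-Hölder with a constant independent of $j$. It varies only inside $I_j$, and its total increase is at most $|I_j|$. Any interval partially covers at most two of the $I_j$. Consequently,
$$
\sum_j|F_j(x)-F_j(y)|\le\min\{|x-y|,\tfrac18\}+C|x-y|^\beta\le C|x-y|^\beta,\qquad x\ne y. \tag{4.4}
$$

**The coefficients.** Put $\sigma=\sqrt a$, $f(x)=x+F(x)$ and $U(x)=1+\int_0^xf$. On $[-\frac14,\frac14]$ we have $|f|\le\frac38$ and $|U-1|\le\frac3{32}$. On this interval define
$$
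b=-\frac{af}{2U}.
$$
Since $f'\ge1$ and $|a'|\le f'$, for $0<|x|\le\frac14$ we get
$$
-b'=\frac a{2U}\Big(f'+\frac{a'f}a-\frac{f^2}U\Big)\ge\frac{16}{35}\Big(1-\frac38-\frac16\Big)f'>\frac{f'}5 .
$$
Outside $[0,\frac18]$ we have $f'=1$. We can therefore extend $b$ to $\mathbb R$, smoothly away from $0$, so that $b'\le-f'/5$ there and $b(x)=-x|x|^{\gamma-1}$ for large $|x|$.

Let $\Theta=(x-y)(f(x)-f(y))$, so that $\Theta\ge|x-y|^2$. The bound on $b'$, (4.3) and the Cauchy–Schwarz inequality give
$$
(x-y)(b(x)-b(y))\le-\frac\Theta5,\qquad|a(x)-a(y)|^2\le\frac\Theta{4p^\star}. \tag{4.5}
$$
As $|\sigma(x)-\sigma(y)|\le\frac12|a(x)-a(y)|$, the left-hand side of (2.1) is at most
$$
-\frac\Theta5+\frac\Theta{16}\le-\frac{|x-y|^2}{10}.
$$
Condition (2.2) is clear, and Assumption 2.3 holds with $\lambda_0=\frac12$. By (4.4) and (4.5), $f$ is locally $\beta$-Hölder and $a$ is locally $\alpha$-Hölder. This gives Assumption 2.2 and proves part 1 of Theorem 2.3.

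The function $\sigma_0=\sqrt{a-1/4}$ satisfies $|\sigma_0(x)-\sigma_0(y)|^2\le\Theta/12$. Hence the contractivity at infinity required in [15, Assumption 2.3] holds as well.

**The test function.** Choose $\chi\in C_c^\infty((-\frac14,\frac14))$ with $\chi=1$ on $[-\frac15,\frac15]$. Set
$$
u(x)=\chi(x)\int_0^xU,\qquad\phi=\mathcal Au .
$$
On $[-\frac15,\frac15]$ we have $\phi=bU+\frac12af=0$, so $\phi\in C_c^\infty(\mathbb R)$. Since $u\in C_c^2(\mathbb R)$, we have $\pi(\phi)=0$. Moreover, $u''$ is absolutely continuous with $u'''\in L^1$, and $u''-F$ is smooth with bounded derivatives.

### 4.3. The Lower Bound

Fix any MEM satisfying Assumption 2.4 for this equation. Let $\tilde Q$, $\tilde\pi$ and $\rho$ be as in Section 3.

**Lemma 4.3.** *For small $\tau$, we have $\rho\ge c$ on $[0,\frac18]$.*

*Proof.* The density of $\pi$ is proportional to $a^{-1}\exp(\int_0^x2b/a)$, so it is continuous and positive. Let $z\in[0,\frac18]$ and $t=n\tau\le1$. Testing against a Lipschitz cutoff gives
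$$
\tilde\pi(B_{2\sqrt t}(z))\ge c\sqrt t-t^{-1/2}\,\mathcal W_1(\tilde\pi,\pi).
$$
By (3.10) and (3.14),
$$
\rho(z)\ge c-Ct^{-1}\mathcal W_1(\tilde\pi,\pi)-Ct^{1/4}.
$$
Take $n=\lceil t_1/\tau\rceil$ with $t_1$ small and fixed, and use (4.1). ∎

The next lemma identifies the leading term of the bias.

**Lemma 4.4.** *As $\tau\to0$,*
$$
\pi_\tau(\phi)-\pi(\phi)=\frac12\int\rho(x)\int_1^{a(x)}\big(u''-\Gamma^A_\varepsilon*u''\big)(x)\,\mathrm dA\,\mathrm dx+\mathcal O(\tau). \tag{4.6}
$$

*Proof.* Put $u_A=\Gamma_\varepsilon^A*u$ and introduce the corrector
$$
v=u_1-\tfrac\tau2u''.
$$
It is bounded, continuous and integrable. With $\zeta=\tau\xi^2/2$, its Fourier transform is $\zeta(1-e^{-\zeta})^{-1}\hat u$. Therefore
$$
g_{\tau A}*v=u_A,\qquad\partial_Au_A=\tfrac\tau2u_A''.
$$
The functions $u_A'$ and $u_A''$ are bounded uniformly in $\tau$ and $A\in[\frac12,3]$. By (3.5) and Taylor's formula,
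$$
\tilde Qv(x)=u_{\tilde a(x)}\big(x+\tau\tilde b(x)\big)=u_{a(x)}(x)+\tau\tilde b(x)u'_{a(x)}(x)+\mathcal O(\tau^2\langle x\rangle^N). \tag{4.7}
$$
Here primes denote derivatives at a fixed value of the subscript.

We now replace $\tilde b\,u'_{a(x)}$ by $bu'$. Since $\Gamma^A$ is even and $|\Gamma^A(y)|\le C\langle y\rangle^{-4}$,
$$
\sup_A|u_A'(x)-u'(x)|\le C\int\langle y\rangle^{-4}\,|u'(x+\varepsilon y)+u'(x-\varepsilon y)-2u'(x)|\,\mathrm dy .
$$
The right-hand side has $L^1(\mathrm dx)$ norm at most $C\tau\|u'''\|_{L^1}$. Together with (3.5) and (3.12), this gives
$$
\int\rho(x)\,\big|\tilde b(x)u'_{a(x)}(x)-b(x)u'(x)\big|\,\mathrm dx\le C\tau .
$$
Hence (4.7) yields, up to an error of size $\mathcal O(\tau)$ in $L^1(\tilde\pi)$,
$$
\frac{\tilde Qv-v}\tau=\frac12\int_1^{a}u_A''\,\mathrm dA+\frac12u''+bu'=\phi-\frac12\int_1^a(u''-u_A'')\,\mathrm dA .
$$
The left-hand side integrates to zero against $\tilde\pi$. Finally, $\pi(\phi)=0$, and $|\pi_\tau(\phi)-\tilde\pi(\phi)|\le C\tau$ by Lemma 3.3. ∎

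**Proof of Theorem 2.3.** Part 1 was proved in Section 4.2. Only points with $a(x)>1$ contribute to (4.6). Each of them has the form $x=x_j+\ell_jy$ for a unique $j$ and some $y\in(0,y_0)$. At such a point write
$$
u''=F_j+(F-F_j)+(u''-F).
$$
We estimate the three contributions to (4.6), starting from the last.

(1) The function $u''-F$ has a bounded second derivative, and $\Gamma^A$ is even. Its total contribution is therefore $\mathcal O(\tau)$.

(2) The function $F-F_j$ is constant on $I_j$, which contains $[x-\ell_j^\alpha,x+\ell_j^\alpha]$. By (4.4),
$$
|\Delta_h(F-F_j)(x)|\le C|h|^\beta\,\mathbf 1_{|h|\ge\ell_j^\alpha}\le Ch^2\ell_j^{-\alpha(2-\beta)}.
$$
Thus convolution with $\Gamma_\varepsilon^A$ changes its value at $x$ by at most $C\tau\ell_j^{-\alpha(2-\beta)}$. Also $\int_{I_j}(a-1)\le\ell_j^{1+\alpha}$, and $\rho$ is bounded. The total contribution has modulus at most
$$
C\tau\sum_{k\ge k_0}2^{k\beta}\,2^{-k(1+\alpha)}\,2^{k\alpha(2-\beta)}=C\tau\sum_{k\ge k_0}2^{-k(1-\alpha)(1-\beta)}\le C\tau .
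$$

(3) By Lemma 4.2 with $r=\varepsilon/\ell_j$, for all $A\in[1,2]$,
$$
(F_j-\Gamma_\varepsilon^A*F_j)(x)\ge c\,\delta_j^2\ell_j^\beta\,y\min\{1,\tau\ell_j^{-2}\}.
$$
Moreover $a(x)-1=\delta_j\ell_j^\alpha\psi(y)$. By Lemma 4.3, the index $j$ contributes at least
$$
c\,\delta_j^3\,\ell_j^{1+\alpha+\beta}\min\{1,\tau\ell_j^{-2}\}\int y\,\psi(y)\,\mathrm dy .
$$

There are at least $2^{k\beta}$ indices of level $k$. Adding the three contributions gives
$$
\pi_\tau(\phi)-\pi(\phi)\ge c\sum_{k\ge k_0}w_k^3\,2^{-k(1+\alpha)}\min\{1,4^k\tau\}-C\tau .
$$
Keep only the level $k=k(\tau)$ with $4^{-k}\le\tau<4^{1-k}$. For small $\tau$ this yields
$$
\pi_\tau(\phi)-\pi(\phi)\ge c\,w_{k(\tau)}^3\,\tau^{(3+\beta)/4}-C\tau. \tag{4.8}
$$

It remains to choose the weights, which depend only on $\omega$. Pick positive integers $n_1<n_2<\cdots$ with $\omega(4^{-n_i})\le i^{-4}$. Set $w_{n_i}=\max\{n_i^{-2/3},1/i\}$, and $w_k=k^{-2/3}$ for all other $k$. Then $\sum_kw_k^2<\infty$ and $w_k^3\ge k^{-2}$.

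Since $\beta<1$, the term $C\tau$ in (4.8) is at most half of the first term for small $\tau$. This proves (2.4). At $\tau=4^{-n_i}$ with $i$ large, the quotient in (2.5) is at least $c\,i^{-3}\cdot i^4=ci$. This proves (2.5). ∎
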